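\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\unf}{\mathrm{unf}}
\newcommand{\iliad}{\textsc{Iliad}}
\newcommand{\adel}{\textsc{Adel}}
\newcommand{\eadel}{\textsc{EpochAdel}}

\title{Sharp Convergence Rates for Learning from Activity Description}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case convergence rate of \eadel{}, the algorithm analyzed by Nguyen et al.\ (2021) for training an agent from descriptions of its own behavior. Its update is the EM iteration for mixture weights, for which the known uniform error bound after $t$ epochs is of order $t^{-1/2}$. Under the same assumptions, we prove that the last iterate has error $O(\sigma^{-2}t^{-\alpha_k})$ with $\alpha_k=2^{k-1}/(2^k-1)$. Here $k$ is the number of actions that the optimal policy uses, and $\sigma$ is the least singular value of the teacher. For every $k$, a lower bound matches this rate in both $t$ and $\sigma$. We also prove that mixing in a vanishing amount of uniform exploration improves the error to $\tilde O(\sqrt{k}/(\sigma^2t))$, which is optimal among mixing schedules up to a logarithm. For an averaged iterate, this last bound extends to any horizon and to stochastic transitions.
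\end{abstract}

\section{Introduction}

An agent that learns from \emph{activity description} must find out how to carry out requests without seeing rewards or demonstrations. It acts, and a teacher says what it did. \citet{nguyen2021} formalized this as the \iliad{} protocol and proposed the algorithm \adel{}, which trains the agent to reproduce each execution from its description. Their main theorem concerns an epoch-based variant, \eadel{}. With $N$ actions, the average of the agent's action marginals over $t$ epochs is within
\begin{equation}\label{eq:old}
\frac1\sigma\sqrt{\frac{2\ln N}{t}}
\end{equation}
of the optimal marginal in Euclidean norm, where $\sigma$ is the least singular value of the teacher's matrix. The analysis of \citet{zhao2022} gives the same bound for the last iterate. To our knowledge, no bound that is uniform over problems has improved on the exponent $1/2$.

This leaves two questions: (a) \emph{what is the true rate of \eadel{}?} and (b) \emph{does exploration improve it?} The second question arises because \adel{} mixes its policy with an explorative one, and \eadel{} omits that step.

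For (a), we show that if the optimal marginal is supported on $k$ actions, the worst-case exponent is exactly
\[
\alpha_k=\frac{2^{k-1}}{2^k-1}=\frac12+\frac{1}{2(2^k-1)},\qquad\text{that is, }\ 1,\ \tfrac23,\ \tfrac47,\ \tfrac8{15},\ \dots
\]
Since $k\le N$, this improves the exponent in \eqref{eq:old} with no additional assumption. The gain shrinks quickly with $k$, and our lower bound shows that it must. For (b), we show that mixing raises the exponent to $1$ for every $k$, up to a logarithmic factor. Exploration therefore reduces the number of epochs needed for error $\varepsilon$ from $\varepsilon^{-(2-2^{1-k})}$ to $\tilde O(\varepsilon^{-1})$. Table~\ref{tab:rates} compares the bounds.

\begin{table}[t]
\centering\small
\caption{Error of the action marginal after $t$ epochs, up to absolute constants, when the optimal marginal is supported on $k$ of the $N$ actions.}\label{tab:rates}
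\vspace{2mm}
\begin{tabular}{llll}
\toprule
Algorithm & Source & Upper bound & Tightness shown here\\
\midrule
\eadel{} (average) & \citet{nguyen2021} & $\sigma^{-1}\sqrt{\ln N}\;t^{-1/2}$ & \\
\eadel{} (last) & from \citet{zhao2022} & $\sigma^{-1}\sqrt{\ln N}\;t^{-1/2}$ & \\
\eadel{} (last) & Theorems~\ref{thm:main}, \ref{thm:lower} & $\sigma^{-2}(\sqrt k+\ln N)\,t^{-\alpha_k}$ & in $t,\sigma$, for each $k$\\
With mixing (last) & Theorem~\ref{thm:mix} & $\sigma^{-2}\sqrt k\,\ln(Nt)\,t^{-1}$ & in $t,\sigma,k$, up to $\ln(Nt)$\\
\bottomrule
\end{tabular}
\end{table}

\section{The \iliad{} Setting}\label{sec:setting}

\paragraph{Environment.} We work in the setting of the main theorem of \citet{nguyen2021}. The horizon is $H=1$, except in Corollary~\ref{cor:horizon}. A task consists of a start state, a request $d$ from a countable set $\Dcal$, and a hidden reward function with values in $[0,1]$. The agent picks an action from a set $\Acal$ of size $N\ge2$. All bounds hold separately for each start state, so we fix one and omit it from the notation. We write $q$ for the distribution of requests and $\pi^\star(a\mid d)$ for the optimal policy. The \emph{optimal marginal} is $p(a)=\sum_dq(d)\pi^\star(a\mid d)$. For $1\le k\le N$, let $\tau_k$ be the mass of $p$ outside its $k$ heaviest actions. Thus $\tau_k=0$ when $p$ has at most $k$ atoms, and always $\tau_N=0$.

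\paragraph{Consistency of the teacher.} The teacher describes action $a$ by a sample from $P(\cdot\mid a)$. We view $P$ as a matrix with one column per action. The teacher is \emph{consistent}:
\[
p(a)P(d\mid a)=q(d)\pi^\star(a\mid d)\quad\text{for all }a,d,\qquad\text{and hence}\qquad q=Pp .
\]
Conversely, every pair $(P,p)$ arises from such a problem. Take $q=Pp$, define $\pi^\star$ by the identity above, and give reward $1$ to action $a$ on request $d$ exactly when $\pi^\star(a\mid d)>0$. We therefore identify a problem with a pair $(P,p)$.

\paragraph{Assumptions.} We keep the two assumptions of the original analysis.

\begin{assumption}[Exact Updates]\label{as:exact}
In every epoch, the policy class contains the maximizer of the population log-likelihood, and the agent finds it.
\end{assumption}

\begin{assumption}[Informative Descriptions]\label{as:sigma}
$\sigma:=\min_{\|v\|_2=1}\|Pv\|_2$ is positive.
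\end{assumption}

The columns of $P$ are distributions, so $\sigma\le1$.

\section{\eadel{}: Rates with and without Exploration}\label{sec:results}

The initial policy $\pi_1$ is uniform. In epoch $n$, the agent receives requests from $q$. It answers each one uniformly at random with probability $\lambda_n$, and with $\pi_n$ otherwise. The teacher describes the chosen actions, and $\pi_{n+1}$ is fitted to the description--action pairs by maximum likelihood. \eadel{} is the case $\lambda_n=0$. Positive weights $\lambda_n$ give the mixing step of \adel{} with a uniform explorative policy.

Let $x_n$ be the distribution of the action in epoch $n$, and let $y_n=Px_n$ be the distribution of the description. By Assumption~\ref{as:exact}, $\pi_{n+1}(a\mid d)=x_n(a)P(d\mid a)/y_n(d)$. Averaging over requests gives $x_1=\unf(\Acal)$ and
\begin{equation}\label{eq:update}
x_{n+1}(a)=(1-\lambda_{n+1})\,x_n(a)\,r_n(a)+\frac{\lambda_{n+1}}N,
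\qquad
r_n(a)=\sum_{d\in\supp q}P(d\mid a)\frac{q(d)}{y_n(d)} .
\end{equation}
We write $\bar x_t=\frac1t\sum_{n\le t}x_n$ for the running average.

\paragraph{Theoretical Analysis.} We state the results here under Assumptions~\ref{as:exact} and~\ref{as:sigma}, and prove them in the appendix.

\begin{theorem}[Main Result]\label{thm:main}
Run \eadel{}. For every $k\in\{1,\dots,N\}$ and every $t\ge1$,
\[
\|x_t-p\|_2\;\le\;\frac{8\,(64+\sqrt k+\ln N)}{\sigma^2\,t^{\alpha_k}}+\frac{8\sqrt{\tau_k}}{\sigma},
\qquad \alpha_k=\frac{2^{k-1}}{2^k-1}.
\]
If $k\ge2$, the same bound holds for $\|\bar x_t-p\|_2$ with the first term multiplied by $3$.
\end{theorem}

The bound does not involve the smallest positive entry of $p$. The proof controls the potential $\KL{p}{x_n}$ by the residual $f=\KL{q}{y_n}$ along the trajectory. An action of optimal mass $\epsilon$ is harmless while $f\gg\epsilon$, because it cannot yet have added much to the potential. It is harmless again once $f\ll\sigma^2\epsilon^2$, because it has then been learned. Between these levels $f$ is roughly squared, and we use only that the potential decreases. Each action after the heaviest therefore halves the exponent in the relation between potential and residual. The next theorem shows that all these losses can occur.

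\begin{theorem}[Matching Lower Bound]\label{thm:lower}
For every $k\ge1$ there are constants $c_k,C_k>0$ with the following property. For every $\sigma_0\in(0,c_k]$ and every integer $t\ge C_k\,\sigma_0^{-2(2^k-1)}$, there is a problem with $N=2k$, $\tau_k=0$ and $\sigma\ge\sigma_0$ on which \eadel{} satisfies
\[
\min\bigl\{\|x_t-p\|_2,\ \|\bar x_t-p\|_2\bigr\}\;\ge\;\frac{c_k}{\sigma_0^2\,t^{\alpha_k}} .
\]
\end{theorem}

Up to constants depending on $k$, this range of $t$ is the range in which Theorem~\ref{thm:main} improves on \eqref{eq:old}. Over all problems with an even number $N$ of actions, the worst-case exponent lies between $\alpha_N$ and $\alpha_{N/2}$, so it is $\frac12+2^{-\Theta(N)}$. The hard problem necessarily depends on $t$, since on a fixed problem the error is eventually $O(1/t)$ (Remark~\ref{rem:fixed}).

In the hard problem, useful actions are driven to exponentially small probability and are slow to recover. Mixing prevents this.

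\begin{theorem}[Rate with Exploration]\label{thm:mix}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\lambda_n=n^{-3}$. For every $k\in\{1,\dots,N\}$ and $t\ge1$, with $K=1+\ln(Nt^3)$,
\begin{equation}\label{eq:mix}
\|x_t-p\|_2\;\le\;\frac{5\sqrt k\,K}{\sigma^2\,t}+\frac1\sigma\sqrt{\frac{2K\tau_k}{t}} .
\end{equation}
Moreover, $\|x_t-p\|_2\le\sigma^{-1}\sqrt{(3+\ln N)/t}$.
\item[(ii)] For every $k\ge1$ and $\sigma_0\in(0,1/13]$, there is a problem with $N=2k$, $\tau_k=0$ and $\sigma\ge\sigma_0$ on which every schedule $(\lambda_n)$ has $\|x_t-p\|_2\ge\sqrt k/(121\,\sigma_0^2\,t)$ for all $t\ge k/\sigma_0^2$.
\end{enumerate}
\end{theorem}

These rates pass to the policy that the agent actually learns. For policies, \citet{nguyen2021} state only asymptotic convergence, for a separately trained policy.

\begin{corollary}[Rate for the Policy]\label{cor:policy}
For every schedule and all $k$ and $t$,
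\[
\EE_{d\sim q}\|\pi_{t+1}(\cdot\mid d)-\pi^\star(\cdot\mid d)\|_1\le4\bigl(\sqrt k\,\|x_t-p\|_2+\tau_k\bigr).
\]
The gap in expected reward between $\pi^\star$ and $\pi_{t+1}$ is at most half of this.
\end{corollary}

Finally, consider any horizon $H$ and stochastic transitions, with finitely many states, each of which records the history so far. Now $p$, $x_n$ and the columns of $P$ are indexed by the executions that have positive probability under the uniform policy. The quantities $\sigma$ and $\tau_k$ are defined as before, and consistency means $p(e)P(d\mid e)=q(d)\PP_{\pi^\star}(e\mid d)$. In epoch $n$, an episode follows the uniform policy with probability $\lambda_n$, and $\pi_n$ otherwise.

\begin{corollary}[Any Horizon]\label{cor:horizon}
In this setting, let $\lambda_n=n^{-3}$. The average of $x_n$ over $\lceil t/2\rceil\le n\le t$ satisfies the bound \eqref{eq:mix} with $K=1+H\ln|\Acal|+3\ln t$.
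\end{corollary}

\section{Related Work}

\paragraph{Learning from Descriptions.} The protocol, the algorithm, the unmixed recursion \eqref{eq:update} in this context, and the use of $\sigma$ are due to \citet{nguyen2021}. \citet{misra2024} study regret under the same kind of feedback. They give a lower bound that is polynomial in the number of responses and a different algorithm for low-rank teachers. Their results count samples, whereas ours count exact updates.

\paragraph{Connection to EM.} Without mixing, \eqref{eq:update} is the EM iteration for mixture weights. It is also known as the Richardson--Lucy iteration \citep{richardson1972,lucy1974} and as Cover's portfolio algorithm \citep{cover1984}. Its descent properties are classical \citep{cover1984,csiszar1984}. The closest earlier rate is that of \citet{zhao2022}, who proves that the last iterate has objective gap at most $(\ln N)/t$ and distance $O(t^{-1/2})$ to the solution set. Objective gaps of order $1/t$ also follow from viewing EM as mirror descent \citep{kunstner2021,aubin2022}. These results do not need $q=Pp$. Ours use this identity, which consistency provides.

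\paragraph{Rates on a Fixed Problem.} For the related Arimoto--Blahut algorithm, \citet{nakagawa2021} analyze local convergence and distinguish exponential convergence from convergence of order $1/t$ at degenerate boundary solutions. \citet{malitsky2025} obtain linear rates for entropic mirror descent on linear systems with solutions away from the boundary, by bounding the Bregman potential from above. Remark~\ref{rem:fixed} is in this spirit. The difficulty in Theorem~\ref{thm:main} is to be uniform as entries of $p$ tend to zero.

\paragraph{Forgetting in Multiplicative Updates.} \citet{cai2024} show that optimistic multiplicative weights has no uniform last-iterate rate in games, because accumulated losses take a long time to cancel. Our lower bound applies the same principle to a different dynamics, and repeats it over $k$ scales. Mixing with the uniform distribution to keep weights from collapsing is a standard device in online learning \citep{herbster1998}.

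\section{Conclusion}

The worst-case rate of \eadel{} is $t^{-\alpha_k}$, and a vanishing amount of exploration improves it to $t^{-1}$ up to a logarithm. Like the theorem they improve, our results assume exact updates and a consistent teacher, and they do not bound the number of samples per epoch. We also leave open the best dependence on $k$ of the constants in Theorems~\ref{thm:main} and~\ref{thm:lower}, and whether the logarithm in Theorem~\ref{thm:mix} is needed.

\appendix
\section*{Appendix: Sharp Convergence Rates for Learning from Activity Description}

The proofs appear in the following order:
\begin{itemize}
\item the upper bound for \eadel{} and the rate for the policy (Appendix~\ref{app:upper});
\item the matching lower bound (Appendix~\ref{app:lower});
\item the bounds with exploration, and longer horizons (Appendix~\ref{app:mix}).
\end{itemize}
Throughout, $\Phi_n=\KL{p}{x_n}$ is the \emph{potential}, $f_n=\KL{q}{y_n}$ is the \emph{residual}, and $z_+=\max\{z,0\}$.

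\section{Theoretical Analysis of \eadel{}}\label{app:upper}

By induction, $x_n$ is positive on $\supp p$. Hence $q/y_n$ is bounded on $\supp q$, and \eqref{eq:update} is well defined. The first lemma collects known facts. Part (a) is the potential difference lemma of \citet{nguyen2021}, and part (b) is the monotonicity of EM, with the proof of \citet{cover1984}.

\begin{lemma}[One Epoch]\label{lem:basic}
For any schedule, let $x_n^+=x_nr_n$ be the update before mixing. Then
\[
\text{(a) }\ \KL{p}{x_n^+}\le\Phi_n-f_n,\qquad
\text{(b) }\ \KL{q}{Px_n^+}\le f_n,\qquad
\text{(c) }\ \sigma^2\|x_n-p\|_2^2\le f_n .
\]
\end{lemma}

\begin{proof}
By Jensen's inequality and $q=Pp$,
\[
\sum_ap(a)\ln r_n(a)\ge\sum_{a,d}p(a)P(d\mid a)\ln\frac{q(d)}{y_n(d)}=f_n ,
\]
which is (a). Again by Jensen's inequality,
\[
f_n-\KL{q}{Px_n^+}=\sum_dq(d)\ln\sum_a\frac{x_n(a)P(d\mid a)}{y_n(d)}\,r_n(a)\ge\sum_ax_n^+(a)\ln r_n(a)=\KL{x_n^+}{x_n}\ge0 .
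\]
For (c), the vector $z=y_n-q=P(x_n-p)$ sums to zero, so $\|z\|_\infty\le\frac12\|z\|_1$. Pinsker's inequality then gives $\sigma^2\|x_n-p\|_2^2\le\|z\|_2^2\le\frac12\|z\|_1^2\le f_n$.
\end{proof}

In the rest of this section, except Section~\ref{app:policy}, we take $\lambda_n=0$. Then $\Phi_n$ and $f_n$ are nonincreasing, and
\begin{equation}\label{eq:tele}
\sum_{i\ge n}f_i\le\Phi_n\le\ln N,\qquad f_t\le\frac{\ln N}t,\qquad f_t\le\frac2t\,\Phi_{\lceil t/2\rceil}.
\end{equation}
The last inequality holds because the range $\lceil t/2\rceil\le n\le t$ contains at least $t/2$ epochs.

The next lemma limits how much a light set of actions can add to the potential in one epoch.

\begin{lemma}[Drift of Light Actions]\label{lem:light}
If $L\subseteq\supp p$ has mass $\tau=p(L)$, then
\[
\sum_{a\in L}p(a)\ln\frac1{r_n(a)}\le(6\tau^2f_n)^{1/3}.
\]
\end{lemma}

\begin{proof}
Assume $\tau>0$. Let $\mu=\tau^{-1}\sum_{a\in L}p(a)P(\cdot\mid a)$, a distribution with $\tau\mu\le q$. On $\supp q$ put $\ell=\ln(y_n/q)$, and let $z=\EE_\mu\ell$. Jensen's inequality gives $-\ln r_n(a)\le\sum_dP(d\mid a)\ell(d)$ for $a\in L$. So the sum in the lemma is at most $\tau z$. Next, $\EE_qe^\ell\le1$, and $u\mapsto e^u-1-u$ is nonnegative and convex. Hence
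\[
f_n=-\EE_q\ell\ge\EE_q[e^\ell-1-\ell]\ge\tau\,\EE_\mu[e^\ell-1-\ell]\ge\tau(e^z-1-z)\ge\tau z_+^3/6 .
\]
Thus $\tau z\le(6\tau^2f_n)^{1/3}$.
\end{proof}

\subsection{Proof of the Rate for the Marginal Distribution}

Fix $k$, and order the actions so that $p(1)\ge p(2)\ge\dots$. Set
\[
B=\frac{16\,(64+\sqrt k+\ln N)^2}{\sigma^2}.
\]
For a level $F>0$, let $n(F)$ be the first epoch with $f_n\le F$, and let $E(F)=\Phi_{n(F)}$. By \eqref{eq:tele}, $n(F)$ is finite and $E\le\ln N$. The function $E$ is nondecreasing.

\begin{lemma}[Potential versus Residual]\label{lem:level}
For $1\le j\le k$ and every $F>0$ with $F\ge64\tau_j$,
\[
E(F)\le B\,(F/B)^{2^{-j}} .
\]
\end{lemma}

\begin{proof}
We use induction on $j$. Put $\gamma=2^{-j}\le\frac12$ and $W(F)=B(F/B)^\gamma$. Fix $F_0>0$ with $F_0\ge64\tau_j$, and let
\[
\Gamma=\sup_{F\ge F_0}E(F)/W(F)<\infty .
\]
We show that $E(F)/W(F)\le\max\{1,\frac12+\frac12\Gamma\}$ for every $F\ge F_0$. This forces $\Gamma\le1$, which proves the lemma.

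If $F\ge B/4$, then $W(F)\ge B/2\ge\ln N\ge E(F)$. So assume $F<B/4$, and note that $\sqrt{BF}\le W(F)$.

\emph{Case 1: $p(j)<2\sqrt F/\sigma$.} Suppose first that $j=1$. Then $1=p(1)+\tau_1\le2\sqrt F/\sigma+F/64$, which forces $\sqrt F\ge\sigma/4$. Hence $W(F)=\sqrt{BF}\ge\ln N\ge E(F)$.

Suppose now that $j\ge2$, and let $F'=\sqrt{BF}$. We have $F'\ge2F\ge128\tau_j$ and $F'\ge256\sqrt F/\sigma\ge128\,p(j)$. Therefore $F'\ge64(\tau_j+p(j))=64\tau_{j-1}$, and the induction hypothesis gives
\[
E(F)\le E(F')\le B(F'/B)^{2\gamma}=W(F).
\]

\emph{Case 2: $p(j)\ge2\sqrt F/\sigma$.} Then $F\le\frac14$. Let $n=n(F)$ and $L=\supp p\setminus\{1,\dots,j\}$. Since $x_n(a)=N^{-1}\prod_{i<n}r_i(a)$,
\begin{equation}\label{eq:split}
E(F)=\sum_{a\le j}p(a)\ln\frac{p(a)}{x_n(a)}+\sum_{a\in L}p(a)\ln\bigl(Np(a)\bigr)+\sum_{i<n}\sum_{a\in L}p(a)\ln\frac1{r_i(a)} .
\end{equation}
By Lemma~\ref{lem:basic}(c), $\|x_n-p\|_2\le\sqrt F/\sigma\le p(j)/2$. So $x_n(a)\ge p(a)/2$ for $a\le j$, and $\ln u\le u-1$ gives
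\begin{equation}\label{eq:heavy}
\sum_{a\le j}p(a)\ln\frac{p(a)}{x_n(a)}\le2\sum_{a\le j}|p(a)-x_n(a)|\le\frac{2\sqrt{kF}}\sigma .
\end{equation}
The second sum in \eqref{eq:split} is at most $\tau_j\ln N\le\sqrt F\ln N$. The first two sums together are thus at most $\frac12\sqrt{BF}\le\frac12W(F)$.

For the third sum, use the identity $f^{1/3}=\frac23\int_f^\infty f\,u^{-5/3}\,du$. Every $i<n$ has $f_i>F$. By \eqref{eq:tele}, the residuals that are at most $u$ add up to at most $E(u)$. Consequently
\[
\sum_{i<n}f_i^{1/3}\le\frac23\int_F^\infty E(u)\,u^{-5/3}\,du
\le\frac23\cdot\frac{\Gamma\,W(F)\,F^{-2/3}}{2/3-\gamma}
\le4\,\Gamma\,W(F)\,F^{-2/3}.
\]
By Lemma~\ref{lem:light} and $\tau_j\le F/64$, the third sum is at most
\[
\frac{6^{1/3}F^{2/3}}{16}\cdot4\,\Gamma\,W(F)\,F^{-2/3}\le\frac12\,\Gamma\,W(F).
\]
Hence $E(F)\le(\frac12+\frac12\Gamma)W(F)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
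If $f_t\le64\tau_k$, then Lemma~\ref{lem:basic}(c) gives $\|x_t-p\|_2\le8\sqrt{\tau_k}/\sigma$.

Otherwise $f_n>64\tau_k$ for all $n\le t$. For such $n$ we have $n(f_n)\le n$, so Lemma~\ref{lem:level} gives $\Phi_n\le E(f_n)\le B(f_n/B)^{2^{-k}}$. Put $\phi_n=\Phi_n/B\in(0,1]$ and $h=2^k-1$. Lemma~\ref{lem:basic}(a) now gives $\phi_{n+1}\le\phi_n(1-\phi_n^h)$. Thus for $n<t$,
\[
\phi_{n+1}^{-h}\ge\phi_n^{-h}(1+h\phi_n^h)\ge\phi_n^{-h}+1 .
\]
It follows that $\Phi_n\le Bn^{-1/h}$ for $n\le t$. By \eqref{eq:tele}, $f_t\le B(2/t)^{1+1/h}=B(2/t)^{2\alpha_k}$. Since $\alpha_k\le1$, Lemma~\ref{lem:basic}(c) yields $\|x_t-p\|_2\le2\sqrt B\,\sigma^{-1}t^{-\alpha_k}$, which is the first term of the bound.

For $k\ge2$ we have $\alpha_k\le\frac23$, so $\frac1t\sum_{n\le t}n^{-\alpha_k}\le3t^{-\alpha_k}$. The bound for $\bar x_t$ follows from the triangle inequality.
\end{proof}

\begin{remark}[A Fixed Problem]\label{rem:fixed}
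Let $p$ have $k$ atoms, the smallest of mass $p_{\min}$, and let $t_0=\lceil4\ln N/(\sigma p_{\min})^2\rceil$. For $n\ge t_0$, \eqref{eq:tele} gives $2\sqrt{f_n}/\sigma\le p_{\min}$, and the argument for \eqref{eq:heavy} gives $\Phi_n\le2\sqrt{kf_n}/\sigma$. Hence $\Phi_{n+1}\le\Phi_n-\sigma^2\Phi_n^2/(4k)$, and so $\Phi_{t_0+i}\le4k/(\sigma^2i)$. By \eqref{eq:tele} and Lemma~\ref{lem:basic}(c), $\|x_t-p\|_2\le6\sqrt k/(\sigma^2t)$ for all $t\ge4t_0$.
\end{remark}

\subsection{Proof of the Rate for the Policy}\label{app:policy}

\begin{proof}[Proof of Corollary~\ref{cor:policy}]
For $d\in\supp q$, consistency and the formula for $\pi_{t+1}$ give
\[
q(d)\bigl(\pi_{t+1}(a\mid d)-\pi^\star(a\mid d)\bigr)=\bigl(q(d)-y_t(d)\bigr)\pi_{t+1}(a\mid d)+\bigl(x_t(a)-p(a)\bigr)P(d\mid a).
\]
The absolute values sum to at most $\|q-y_t\|_1+\|x_t-p\|_1\le2\|x_t-p\|_1$. Splitting off the $k$ heaviest actions,
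\begin{equation}\label{eq:l1}
\tfrac12\|x_t-p\|_1=\sum_a\bigl(p(a)-x_t(a)\bigr)_+\le\sqrt k\,\|x_t-p\|_2+\tau_k .
\end{equation}
The claim about rewards holds because they lie in $[0,1]$.
\end{proof}

\section{Lower Bound for \eadel{}}\label{app:lower}

The hard problem is a chain of rare actions $a_j$, each paired with a decoy $b_j$ that the optimal policy never uses. While $b_{j-1}$ has too much mass, both $a_j$ and $b_j$ are suppressed, but $a_j$ more strongly. Afterwards $b_j$ takes the place of $a_j$, and keeps it for a much longer time. During that time it suppresses the next pair.

\subsection{The Hard Problem}

Let $m=k-1$. The construction has parameters $\theta\in(0,\frac12]$, $\kappa>0$ and $\delta>0$. For $0\le j\le m$ set
\[
\delta_j=\delta^{2^j},\qquad\epsilon_j=\delta_j/\theta^2,\qquad T_j=\kappa^{j+1}\delta^{1-2^{j+1}} .
\]
Set also $\eta_j=128\,\delta_{j-1}$ for $1\le j\le m$, and $\eta_{m+1}=0$. Then $T_0=\kappa/\delta$, and for $1\le j\le m$,
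\begin{equation}\label{eq:params}
T_j=\kappa T_{j-1}/\delta_j,\qquad\eta_j\epsilon_{j-1}=128\,\epsilon_j .
\end{equation}

The letter $C$ denotes constants that depend only on $k$. We first choose $\kappa$ small in terms of $k$. We then require $\epsilon_0=\delta/\theta^2$ to be small in terms of $k$ and $\kappa$. This makes $\delta\le\epsilon_0$ small and $T_0$ large, and ensures $T_0<\dots<T_m$, $\eta_j\le\frac18$ and $\sum_j\epsilon_j\le\frac12$.

The $N=2k$ actions are $g$, $a_1,\dots,a_m$ and $b_0,\dots,b_m$. The optimal marginal is
\[
p(a_j)=\epsilon_j,\qquad p(b_j)=0,\qquad p(g)=1-\sum_{j=1}^m\epsilon_j\ge\tfrac12 .
\]
There are $m$ \emph{rare} descriptions $d_1,\dots,d_m$ and $2k$ \emph{common} descriptions $u_0^\pm,\dots,u_m^\pm$. Write $\mathbf 1_d$ for a point mass. Let $\nu$ be uniform on the common descriptions, and let $\nu_j=\nu+\frac\theta{2k}(\mathbf 1_{u_j^+}-\mathbf 1_{u_j^-})$. For $1\le j\le m$, the columns of the teacher are
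\begin{align*}
P(\cdot\mid g)&=\nu, & P(\cdot\mid b_0)&=w_0\nu_0+\eta_1\mathbf 1_{d_1}, & w_0&=1-\eta_1,\\
P(\cdot\mid a_j)&=\mathbf 1_{d_j}, & P(\cdot\mid b_j)&=\tfrac12\mathbf 1_{d_j}+w_j\nu_j+\eta_{j+1}\mathbf 1_{d_{j+1}}, & w_j&=\tfrac12-\eta_{j+1}.
\end{align*}
Terms with the factor $\eta_{m+1}=0$ are omitted, here and below. Note that every $w_j\ge\frac38$.

\begin{lemma}[Singular Value]\label{lem:sv}
This teacher has $\sigma\ge\theta/C$.
\end{lemma}

\begin{proof}
Let $\|Pv\|_2\le1$. Since $(Pv)(u_j^+)-(Pv)(u_j^-)=\theta w_jv(b_j)/k$, we get $|v(b_j)|\le C/\theta$. The common coordinates of $Pv$ sum to $v(g)+\sum_jw_jv(b_j)$, so $|v(g)|\le C/\theta$. Finally, $(Pv)(d_j)=v(a_j)+\frac12v(b_j)+\eta_jv(b_{j-1})$, so $|v(a_j)|\le C/\theta$.
\end{proof}

\subsection{Proof of Slow Convergence}

From now on $g$, $a_j$ and $b_j$ also denote the probabilities of these actions under $x_n$. We write $b_j(n)$ when the epoch matters, and a superscript $+$ for the next epoch. All these probabilities are positive. With $y=y_n$, define
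\[
\mu=\EE_\nu\frac qy,\qquad\mu_j=\EE_{\nu_j}\frac qy,\qquad
\rho_j=\frac{q(d_j)}{y(d_j)}=\frac{\epsilon_j}{\eta_jb_{j-1}+\frac12b_j+a_j}.
\]
For $1\le j\le m$, the update \eqref{eq:update} reads
\begin{equation}\label{eq:dyn}
g^+=\mu g,\quad a_j^+=\rho_ja_j,\quad b_0^+=(w_0\mu_0+\eta_1\rho_1)b_0,\quad b_j^+=(\tfrac12\rho_j+w_j\mu_j+\eta_{j+1}\rho_{j+1})b_j .
\end{equation}

\begin{lemma}[Bounds along the Trajectory]\label{lem:apriori}
The following hold in every epoch $n$.
\begin{enumerate}
\item[(a)] $g\ge N^{-2}$.
\item[(b)] $\mu\ge\frac12$, and $1\ge\mu_j/\mu\ge1-\frac43\theta^2\min\{1,b_j/g\}\ge\frac23$ for $0\le j\le m$.
\item[(c)] $b_j\le b_j/g\le2^{1-n}+C\epsilon_j$ for $1\le j\le m$.
\end{enumerate}
In addition, \textup{(d)} $\sum_{n\ge1}b_j(n)^2\le C/\theta^2$ for $0\le j\le m$.
\end{lemma}

\begin{proof}
(a) The inequality $\Phi_n\le\Phi_1$ says $\sum_ap(a)\ln(1/x_n(a))\le\ln N$. Hence $\frac12\ln(1/g)\le\ln N$.

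(b) Let $G=g+\sum_jw_jb_j\le1$ and $z_j=\theta w_jb_j/G\le\theta\min\{1,b_j/g\}$. Then $y(u_j^\pm)=G(1\pm z_j)/(2k)$ and $q(u_j^\pm)=p(g)/(2k)$. Therefore
\[
\mu=\frac{p(g)}G\cdot\frac1k\sum_{i=0}^m\frac1{1-z_i^2}\ge\frac{p(g)}G\ge\frac12,
\qquad
\mu-\mu_j=\frac{p(g)}G\cdot\frac{\theta z_j}{k(1-z_j^2)}\in\Bigl[0,\tfrac43\theta z_j\,\mu\Bigr].
\]

(c) By the definition of the $\rho_j$, we have $\frac12\rho_jb_j\le\epsilon_j$ and $\eta_{j+1}\rho_{j+1}b_j\le\epsilon_j$. So $b_j^+\le\frac12\mu b_j+2\epsilon_j$, and (a) gives $b_j^+/g^+\le\frac12b_j/g+2N^2\epsilon_j$. The ratio $b_j/g$ starts at $1$.

(d) By Pinsker's inequality, $2f_n\ge(y(u_j^+)-y(u_j^-))^2=(\theta w_jb_j/k)^2$. Now sum over $n$ using \eqref{eq:tele}.
\end{proof}

Call an epoch \emph{$j$-active} if $b_j\ge\epsilon_j/16$ in that epoch.

\begin{lemma}[Propagation of Delays]\label{lem:chain}
For $0\le j\le m$, at least $T_j/4$ of the epochs $n\le T_j$ are $j$-active. Every epoch $n\le T_0$ is $0$-active. If $j\ge1$ and $T_{j-1}<n\le T_j$, then $a_j(n)\le\epsilon_j/64$.
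\end{lemma}

\begin{proof}
\emph{Base case.} Let $\xi=g/b_0$, which starts at $1$. We have $1/(1-u)\le1+\frac32u$ for $0\le u\le\frac13$. So \eqref{eq:dyn} and Lemma~\ref{lem:apriori}(b) give $\xi^+\le(\xi+2\theta^2)/(1-\eta_1)$. Thus $\xi(n)\le(1-\eta_1)^{-n}(1+2\theta^2n)$. For $n\le T_0$ we have $\eta_1n\le128\kappa\le\frac12$ and $\theta^2n\le\kappa/\epsilon_0$. Hence
\[
\xi(n)\le2+4\kappa/\epsilon_0\le6\kappa/\epsilon_0,\qquad b_0(n)\ge\frac{\epsilon_0}{6\kappa N^2}\ge\frac{\epsilon_0}{16}.
\]
There are $\lfloor T_0\rfloor\ge T_0/4$ such epochs.

Now let $j\ge1$, and assume the lemma for $j-1$.

\emph{Step 1: $a_j$ stays small.} Let $\omega=2w_j\mu_j/\mu$. By Lemma~\ref{lem:apriori}(b,c),
\[
\tfrac12\le\omega\le1,\qquad\omega\mu\ge\tfrac14,\qquad
-\ln\omega\le2(1-\omega)\le4\eta_{j+1}+\tfrac83\theta^2b_j/g\le C(\delta_j+2^{-n}).
\]
Consider $Z=\ln\bigl(b_j^2/(a_jg)\bigr)$, which starts at $0$. By \eqref{eq:dyn}, $b_j^+/b_j\ge\frac12(\rho_j+\omega\mu)$, so
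\[
Z^+-Z\ge\ln\omega+\ln\frac{(\rho_j+\omega\mu)^2}{4\rho_j\,\omega\mu}.
\]
The last term is always nonnegative. In a $(j-1)$-active epoch, \eqref{eq:params} gives $\eta_jb_{j-1}\ge8\epsilon_j$. Then $\rho_j\le\frac18\le\frac12\omega\mu$, and the last term is at least $\ln\frac98$. Therefore, for $T_{j-1}<n\le T_j$,
\[
Z(n)\ge\frac{T_{j-1}}4\ln\frac98-C(\delta_jT_j+1)=T_{j-1}\Bigl(\frac14\ln\frac98-C\kappa\Bigr)-C\ge0 ,
\]
because $\kappa$ is small and $T_{j-1}\ge T_0$ is large. For these $n$ we also have $2^{-n}\le2^{-\kappa/\delta}\le\delta^{2^k}\le\epsilon_j$, because $\delta$ is small. Lemma~\ref{lem:apriori}(a,c) then gives
\[
a_j\le b_j^2/g\le C\epsilon_j^2\le\epsilon_j/64 .
\]

\emph{Step 2: $b_j$ is often large.} The factor $b_j^+/b_j$ is always at least $\frac12\omega\mu\ge\frac18$. It is at least $8$ when $\rho_j\ge16$. Since $b_j$ starts at $1/N$ and never exceeds $1$, at least $T_j/2-C$ of the epochs $n\le T_j$ have $\rho_j<16$. In each of them,
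\begin{equation}\label{eq:three}
\eta_jb_{j-1}+\tfrac12b_j+a_j>\epsilon_j/16 .
\end{equation}
Discard the epochs $n\le T_{j-1}$, of which there are at most $(\delta_j/\kappa)T_j$. Discard also those with $\eta_jb_{j-1}>\epsilon_j/64$, that is, with $b_{j-1}>2^{-13}\epsilon_{j-1}$. By Lemma~\ref{lem:apriori}(d), their number is at most
\[
\frac C{\theta^2\epsilon_{j-1}^2}\le\frac C{\delta_j}=\frac{C}{\kappa T_{j-1}}\,T_j .
\]
For small $\epsilon_0$, at least $T_j/4$ epochs remain. In each of them, \eqref{eq:three} and Step 1 give $b_j>\epsilon_j/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\theta=C\sigma_0$ with the constant of Lemma~\ref{lem:sv}, so that $\sigma\ge\sigma_0$. We have $\theta\le\frac12$ if $c_k$ is small. Take $\delta=(\kappa^k/t)^{1/(2^k-1)}$, so that $T_m=t$. The hypothesis on $t$ makes $\epsilon_0=\delta/\theta^2$ as small as required, if $C_k$ is large. With these choices,
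\[
\epsilon_m=\theta^{-2}(\kappa^k/t)^{\alpha_k}.
\]
By Lemma~\ref{lem:chain}, $\bar x_t(b_m)\ge\epsilon_m/64$, whereas $p(b_m)=0$. For the last iterate, if $m=0$ then $x_t(b_0)\ge\epsilon_0/16$. If $m\ge1$, then $p(a_m)-x_t(a_m)\ge\frac{63}{64}\epsilon_m$. So both errors are at least $\epsilon_m/64$.
\end{proof}

\begin{remark}[Full Support]
Consistency does not constrain the teacher on actions with $p(a)=0$, but the lower bound does not depend on this freedom. The first $t$ iterates are continuous in $p$. So the bound survives, with $c_k$ halved, when $p$ is replaced by $(1-\zeta)p+\zeta\,\unf(\Acal)$ for small enough $\zeta>0$. Then every action has positive mass, and $\tau_k\le\zeta$.
\end{remark}

\section{Theoretical Analysis with Exploration}\label{app:mix}

\subsection{Proof of the Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:mix}(i)]
We have $x_{n+1}\ge(1-\lambda_{n+1})x_n^+$ and $-\ln(1-\lambda_{n+1})\le2\lambda_{n+1}$. Lemma~\ref{lem:basic} therefore gives
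\begin{align}
\Phi_{n+1}&\le\Phi_n-f_n+2\lambda_{n+1},\label{eq:mixphi}\\
f_{n+1}&\le f_n+2\lambda_{n+1}.\label{eq:mixf}
\end{align}
Note that $2\sum_{i>n}\lambda_i\le n^{-2}$.

For $n\le t$, mixing guarantees $p/x_n\le Nt^3=e^{K-1}$. Also $u\ln u\le(1+\ln u)(u-1)$ for $u\ge1$. Apply this with $u=p(a)/x_n(a)$ wherever $p(a)>x_n(a)$, and then use \eqref{eq:l1} and Lemma~\ref{lem:basic}(c):
\[
\Phi_n\le K\sum_a\bigl(p(a)-x_n(a)\bigr)_+\le K\bigl(\sqrt{kf_n}/\sigma+\tau_k\bigr).
\]
Let $M=kK^2/\sigma^2\ge K\ge1$ and $\psi_n=\Phi_n-K\tau_k$. Then $f_n\ge(\psi_n)_+^2/M$, and \eqref{eq:mixphi} becomes
\[
\psi_{n+1}\le\chi(\psi_n)+\frac2{(n+1)^3},\qquad\chi(z)=z-\frac{z_+^2}M .
\]
The function $\chi$ increases on $(-\infty,M/2]$, and its maximum is $M/4$.

We claim that $\psi_n\le2M/n$ for $n\le t$. First, $\psi_1\le K\le M$. For $n\le3$ we have $\psi_{n+1}\le M/4+1/4\le2M/(n+1)$. For $n\ge4$ we have $2M/n\le M/2$, so by induction
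\[
\psi_{n+1}\le\frac{2M}n-\frac{4M}{n^2}+\frac2{(n+1)^3}\le\frac{2M}{n+1}.
\]

Let $n_0=\lceil t/2\rceil$. Summing \eqref{eq:mixphi} over $n_0\le n\le t$ gives
\begin{equation}\label{eq:avg}
\frac1{t-n_0+1}\sum_{n=n_0}^tf_n\le\frac2t\Bigl(K\tau_k+\frac{4M}t+\frac4{t^2}\Bigr)\le\frac{2K\tau_k}t+\frac{16M}{t^2}.
\end{equation}
By \eqref{eq:mixf}, $f_t\le f_n+n^{-2}\le f_n+4/t^2$ for each such $n$. Hence $f_t\le2K\tau_k/t+20M/t^2$, and Lemma~\ref{lem:basic}(c) gives \eqref{eq:mix}.

For the second bound, \eqref{eq:mixphi} gives $\sum_{n\le t}f_n\le\ln N+1$. Averaging $f_t\le f_n+n^{-2}$ over all $n\le t$ yields $f_t\le(3+\ln N)/t$.
\end{proof}

\subsection{Proof of the Lower Bound for All Schedules}

\begin{proof}[Proof of Theorem~\ref{thm:mix}(ii)]
Let $\theta=13\sigma_0/\sqrt k\le1$. Split $2k$ actions into two groups of size $k$, and let $p$ be uniform on the first group. The descriptions are the names of the $2k$ actions and two signs $\pm$. The teacher describes an action by
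\begin{itemize}
\item its own name, with probability $\frac14$;
\item a uniformly random name from the other group, with probability $\frac14$;
\item a sign, with probability $\frac12$. The sign is $+$ with probability $\frac12$ for the first group and $\frac{1+\theta}2$ for the second.
\end{itemize}

Let $\|Pv\|_2\le1$, and let $S_1,S_2$ be the sums of $v$ over the two groups. The two sign coordinates of $Pv$ have difference $\theta S_2/2$ and sum $(S_1+S_2)/2$. So $|S_2|\le2\sqrt2/\theta$ and $|S_1|\le4\sqrt2/\theta$. The coordinate of $Pv$ at the name of $a$ is $\frac14(v(a)+S/k)$, where $S$ is the sum over the other group. Hence
\[
\|v\|_2\le4+\sqrt{(S_1^2+S_2^2)/k}\le4+\frac{\sqrt{40}}{13\sigma_0}\le\frac1{\sigma_0},
\]
which shows that $\sigma\ge\sigma_0$.

By symmetry, $x_n$ is uniform within each group. Let $b_n$ be the mass of the second group, so that $b_1=\frac12$. Every name has probability $1/(4k)$ under both $q$ and $y_n$. For the signs, $q(\pm)=\frac14$ and $y_n(\pm)=\frac14(1\pm\theta b_n)$. On the second group, therefore,
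\[
r_n=\frac12+\frac12\cdot\frac{1-\theta^2b_n}{1-\theta^2b_n^2}\in\Bigl[1-\tfrac12\theta^2b_n,\ 1\Bigr].
\]
Mixing moves the mass of the group toward $\frac12$. So by induction $b_n\le\frac12$ and $b_{n+1}\ge b_n(1-\frac12\theta^2b_n)$. This gives $1/b_{n+1}\le1/b_n+\theta^2$, and so $b_t\ge1/(2+\theta^2t)$. For $t\ge k/\sigma_0^2$,
\[
\|x_t-p\|_2=\sqrt{\frac2k}\;b_t\ge\frac{\sqrt{2k}}{171\,\sigma_0^2\,t}\ge\frac{\sqrt k}{121\,\sigma_0^2\,t}.\qedhere
\]
\end{proof}

\subsection{Proof for Any Horizon}

\begin{proof}[Proof of Corollary~\ref{cor:horizon}]
Define three joint laws of an execution and a description:
\[
D^\star(e,d)=p(e)P(d\mid e),\qquad D_n(e,d)=x_n(e)P(d\mid e),\qquad Q(e,d)=q(d)\,\PP_{\pi_{n+1}}(e\mid d).
\]
The first two share the conditional law of $d$ given $e$, so $\KL{D^\star}{D_n}=\Phi_n$. Expand this divergence by the chain rule in the order $d,a_1,s_2,a_2,\dots,a_H$.

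The term for $d$ is $f_n$, and the terms for the states are nonnegative. By Assumption~\ref{as:exact}, $\pi_{n+1}$ is the conditional law under $D_n$ of the next action given $d$ and the history. By consistency, $D^\star$ and $Q$ have the same request distribution and the same transitions. So the terms for the actions add up to $\KL{D^\star}{Q}$.

Let $x_n^+$ be the marginal of $Q$ on executions. Data processing gives
\[
\KL{p}{x_n^+}\le\KL{D^\star}{Q}\le\Phi_n-f_n .
\]
Since $x_{n+1}\ge(1-\lambda_{n+1})x_n^+$, inequality \eqref{eq:mixphi} holds.

The uniform policy gives each execution $e$ probability at least $|\Acal|^{-H}p(e)$. So $p/x_n\le|\Acal|^Ht^3=e^{K-1}$ for $n\le t$. The derivation of \eqref{eq:avg} used only this bound, \eqref{eq:mixphi}, \eqref{eq:l1} and Lemma~\ref{lem:basic}(c), and the last two hold for executions without change. The corollary follows from \eqref{eq:avg}, Lemma~\ref{lem:basic}(c) and the convexity of the squared norm.
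\end{proof}

\end{document}
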